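# The Worst-Case Convergence Rate of Incoherent Dictionary Learning for Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Quan and Ji proved that a hybrid alternating proximal algorithm for $\ell_0$ incoherent dictionary learning converges to a critical point. We study how fast it converges. For $p$ signals in $\mathbb R^n$ and $m$ atoms, every run converges at a rate $O(k^{-\gamma})$ with $\log(1/\gamma)=O(mn\min\{m,\log(2+p/n)\})$. General estimates of Łojasiewicz exponents give a $\gamma$ that is exponentially small in $p$, whereas ours is bounded below independently of $p$. We also construct signals on which an open set of starting points leads to slow convergence to a local minimizer. For large dictionaries of any fixed redundancy $m/n\ge4$ and for $p\ge(mn)^2$, the two bounds match: the optimal exponent satisfies $\log(1/\gamma)=\Theta(mn\min\{n,\log p\})$.

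**Keywords:** dictionary learning, sparse coding, convergence rate, Łojasiewicz exponent

## 1 Introduction

Sparse coding represents each signal in a collection by a few columns, called *atoms*, of a common *dictionary*. Given signals $Y\in\mathbb R^{n\times p}$, one seeks a dictionary $D\in\mathbb R^{n\times m}$ and a sparse matrix $C\in\mathbb R^{m\times p}$ with $Y\approx DC$. The model behind K-SVD [1] asks only for a good fit and a sparse code. Incoherent dictionary learning also penalizes correlations between atoms:

$$\min_{C,D}\ \tfrac12\|Y-DC\|^2+\lambda\|C\|_0+\tfrac\alpha2\|D^\top D-I\|^2\quad\text{s.t. }\|d_j\|=1\ (1\le j\le m),\ \ \|C\|_\infty\le M.\tag{1}$$

Bao, Quan and Ji [6] proposed an alternating proximal algorithm for (1). Their main theorem states that its whole sequence of iterates converges to a critical point, but it gives no rate. This paper adds an explicit rate, without assumptions on the signals, the starting point or the limit. It also shows that the dependence of this rate on the dimensions is essentially optimal.

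### 1.1 Motivation and Main Contributions

**Motivation.** *A rate that survives large training sets.* Since (1) is semi-algebraic, each run converges at a rate $O(k^{-\gamma})$ for some $\gamma>0$ [2, 3]. Effective versions of this fact lose a constant factor in $\gamma$ for each variable. Applied on a support with $s$ nonzero coefficients, the estimate of [11] gives $\gamma\ge2^{-O(mn+s)}$. Typically $s\ge p$, so this guarantee decays exponentially as signals are added.

*A limit on what can be proved.* Several related models have exponents that do not depend on the matrix sizes [10, 13, 17]. One would like to know whether (1) has such an exponent, at least at local minimizers and for almost every starting point.

**Main Contributions.** Theorem 1 gives every run a rate with

$$\gamma\ \ge\ \max\big\{(2+s/(mn))^{-O(mn)},\ 2^{-O(m^2n)}\big\}.$$

The dependence on $p$ is thus polynomial at first and then disappears. The main tool is a Łojasiewicz inequality for polynomials that are quadratic in most of their variables (Lemma 3).

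Theorem 2 shows that both regimes occur, on open sets of starting points and at local minimizers. It holds for every $\lambda>0$ and $\alpha\ge0$. Together, the theorems determine the logarithm of the worst-case exponent up to a constant factor in the range given in Corollary 1.

### 1.2 Related Work

**Convergence of Dictionary Learning Methods.** Bao, Ji, Quan and Shen [4, 5] proved sequence convergence for related $\ell_0$ algorithms, with a sublinear rate whose exponent is not specified. Such results rest on the Kurdyka–Łojasiewicz framework [2, 3], which converts a given exponent into a rate. We use the same conversion. Much faster rates are known under a generative model and a good initialization; see, e.g., [20].

**Effective Łojasiewicz Inequalities.** D'Acunto and Kurdyka [11] bounded the gradient exponent of an arbitrary polynomial. For a quartic in $d$ variables, their bound is $1-1/(4\cdot9^{d-1})$. Basu and Mohammad-Nezhad [8] treat general semi-algebraic functions, again with exponential dependence on the number of variables. Like these works, we read the exponent from the degree of an algebraic curve. The principle that quadratic variables should cost only polynomially is known for Betti numbers [7, 9]. Passing from spheres to a polynomial Lagrangian follows Hu and Li [16].

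**Exponents of Particular Models.** The worst-case Łojasiewicz exponent is $3/4$ at the global minimizers of unconstrained two-factor matrix factorization [17], and [13] extends this to any number of factors. The exponent $3/4$ also holds for piecewise linear-quadratic functions on one sphere [10]. Model (1) behaves very differently. Our examples realize a version of the classical chain $x_{i+1}=x_i^d$ (see [18] and [8, Example 1]). They encode arithmetic by incidences, in the tradition of von Staudt and Mnëv [19]. The difficulty is to fit a chain of length proportional to $mn$ inside the quartic model (1), with $d$ growing like a power of $p$.

## 2 Incoherent Dictionary Learning Algorithm

We write $d_j$ for the columns of $D$, $c_j$ for the rows of $C$, and $Z=(C,D)$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The number of nonzero entries of $C$ is $\|C\|_0$, and their largest modulus is $\|C\|_\infty$. The notation $f\lesssim g$ means $f\le Kg$ for a constant $K$ that may depend on the instance. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

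### 2.1 Problem Formulation

Fix $\lambda>0$ and $\alpha\ge0$, and put

$$Q(Z)=\tfrac12\|Y-DC\|^2+\tfrac\alpha2\|D^\top D-I\|^2.$$

Let $H=Q+\lambda\|C\|_0$ on the feasible set of (1), and $H=+\infty$ elsewhere. A point is *critical* if $0\in\partial H(Z)$, where $\partial$ is the limiting subdifferential.

At a feasible $Z$, call an entry of $C$ *free* if it is not in $\{0,\pm M\}$. Let $\mathcal N(Z)$ be the manifold on which the atoms range over the unit sphere, the free entries range over $\mathbb R$, and the other entries stay fixed. Let $\Gamma(Z)$ be the norm at $Z$ of the gradient of $Q|_{\mathcal N(Z)}$.

### 2.2 The Hybrid Alternating Proximal Algorithm

Let $T_\tau$ set to zero all entries of modulus at most $\tau$, and let $\mathrm{clip}_M$ project each entry onto $[-M,M]$.

**Algorithm 1** ([6]). Start from a feasible $Z^0$. Obtain $Z^{k+1}$ from $Z^k$ by the following sweep, always using the latest values of all variables.

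(a) *Sparse coding.* For $j=1,\dots,m$, with $\tau=\sqrt{2\lambda/(1+\mu_j^k)}$, set

$$c_j\leftarrow\mathrm{clip}_M\,T_\tau\Big(c_j+\frac{d_j^\top(Y-DC)}{1+\mu_j^k}\Big).$$

(b) *Dictionary update.* For $j=1,\dots,m$, replace $d_j$ by a unit vector nearest to $d_j-\nabla_{d_j}Q/\nu_j^k$.

Let $\ell_j^k$ be the least Lipschitz constant of $d_j\mapsto\nabla_{d_j}Q$ on the closed unit ball at the time of the update. We assume that, for some constants $0<a<b$,

$$a\le\mu_j^k\le b,\qquad \ell_j^k+a\le\nu_j^k\le b,\qquad M>\sqrt{2\lambda/(1+a)}.\tag{2}$$

*Remark 1.* These are the conditions on which the proof in [6] rests. We have written the clipping on both sides, and we take the Lipschitz constant on the unit ball because $Q$ is quartic in $d_j$. Since $\ell_j^k\le pM^2+2\alpha(m+1)$, admissible step sizes exist once $b$ is large.

The following estimates are standard; (i) and (ii) are essentially Lemmas 1 and 2 of [6].

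**Proposition 1.** *For every $k\ge0$, with constants independent of the run:*

*(i) $H(Z^k)-H(Z^{k+1})\ge\frac a2\|Z^{k+1}-Z^k\|^2$;*

*(ii) $\Gamma(Z^{k+1})\le\operatorname{dist}(0,\partial H(Z^{k+1}))\lesssim\|Z^{k+1}-Z^k\|$;*

*(iii) every nonzero entry of $C^{k+1}$ has modulus at least $\sqrt{2\lambda/(1+b)}$.*

*Proof.* Step (a) minimizes $H+\frac12\mu_j^k\|c_j-c_j^k\|^2$ over the row $c_j$. Step (b) minimizes $\langle\nabla_{d_j}Q,d-d_j^k\rangle+\frac12\nu_j^k\|d-d_j^k\|^2$ over unit vectors $d$. Comparing with the old value of the block, and using the descent lemma in (b), gives (i).

The function $H-Q$ is a sum of functions of single blocks. Optimality gives a subgradient of each summand at the new block. It equals minus the partial gradient of $Q$ at an intermediate point of the sweep, up to an error of at most $b\|Z^{k+1}-Z^k\|$. As $\nabla Q$ is Lipschitz on bounded sets, the second inequality in (ii) follows. The first holds because subgradients of $H-Q$ vanish on free entries and are normal to the spheres. Part (iii) is immediate from (a). ∎

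## 3 Convergence Analysis of Algorithm 1

**Definition 1.** For a support size $s$, put

$$r=2m(n+1)+1,\qquad\bar s=\min\{s,\ 2^mm(n+2m)\},\qquad B=16^r\binom{r+\bar s}{r}.\tag{3}$$

**Theorem 1 (Convergence rate).** *For every $Y$ and every run of Algorithm 1, the support of $C^k$ is eventually constant, of size $s$ say. The iterates converge to a critical point $Z^\infty$ of (1), and*

$$\|Z^k-Z^\infty\|=O\big(k^{-1/(2B)}\big),\qquad H(Z^k)-H(Z^\infty)=O\big(k^{-1-1/B}\big).$$

*The implied constants may depend on the run.*

*Proof.* See Appendix A.

**Theorem 2 (Slow convergence).** *Let $n\ge400$, $m\ge4n$, $p\ge mn^2$, $\lambda>0$ and $\alpha\ge0$. Put*

$$L=\lfloor n/200\rfloor,\quad J=\lfloor m/100\rfloor,\quad\kappa=\min\Big\{2^{L-1},\Big\lfloor2\sqrt{p/(mn^2)}\Big\rfloor\Big\},\quad N=(2\kappa-2)^{JL}.$$

*There is $Y\in\mathbb R^{n\times p}$ with the following property. For all sufficiently large $M$ and all $0<a<b$, the feasible set has a nonempty relatively open subset from which every run satisfying (2) converges to a local minimizer $Z^\infty$ of (1), and*

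$$\|Z^k-Z^\infty\|\gtrsim k^{-1/(N-1)}\qquad(k\ge1).$$

*Proof.* See Section 4 and Appendix B.

Let $\gamma^*(n,m,p)$ be the supremum of those $\gamma$ for which every run, on every instance of these dimensions, satisfies $\|Z^k-Z^\infty\|=O(k^{-\gamma})$.

**Corollary 1.** *There are absolute constants $K_1,K_2>0$ such that, for $n\ge400$, $m\ge4n$ and $p\ge(mn)^2$,*

$$K_1\,mn\min\{n,\log p\}\ \le\ \log(1/\gamma^*)\ \le\ K_2\,mn\min\{m,\log p\}.$$

*The two sides have the same order if $m=O(n)$, and also if $\log p=O(n)$.*

*Proof.* We have $\log B\le r\log(16e(1+\bar s/r))$ and $\bar s/r\le\min\{p/n,\,2^mm\}$. Hence $\log B=O(mn\min\{m,\log(2+p/n)\})$ in all dimensions, which gives the upper bound. For the lower bound, $1/\gamma^*\ge N-1\ge\kappa^{JL}-1$. Here $JL\ge mn/80000$. Since $mn^2\le p^{3/4}$, the number $\log\kappa$ is at least an absolute positive multiple of $\min\{n,\log p\}$. ∎

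## 4 Worst-Case Instances

We keep the parameters of Theorem 2, so that $\kappa\ge2$ and $N\ge2$.

**Definition 2.** A smooth function $f$ on a manifold has a *valley of order $N$* at $z^*$ if there are smooth local coordinates $(\xi,\eta,\zeta)$ centered at $z^*$, with $\xi\in\mathbb R$, in which

$$f-f(z^*)\asymp\xi^{2N}+\|\eta\|^2.$$

We first build a valley for a function of subspaces. We then realize that function by training signals.

### 4.1 A Function of Subspaces

For a matrix $U$ and a set $S$ of column indices, let $P_S(U)$ be the orthogonal projector onto the orthogonal *complement* of the columns $U_S$. It does not depend on the lengths of the columns, so we specify atoms without normalizing them.

**Lemma 1.** *There are $n_0\le n/2$, $m_0\le m/10$, a matrix $U^*\in\mathbb R^{n_0\times m_0}$ with unit columns, a family $\mathcal S$ of at most $p/n-1$ index sets, and symmetric matrices $A_S$ with the following properties. Each $U_S^*$ has independent columns, and*

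$$F(U)=\sum_{S\in\mathcal S}\operatorname{tr}\big(A_SP_S(U)\big)\tag{4}$$

*has a valley of order $N$ at $U^*$ on the product of unit spheres.*

*Proof.* Put $q=JL$. We use $q$ real variables, indexed either as $x_1,\dots,x_q$ or as $x_{jl}$ with $j\le J$ and $l\le L$.

**Step 1: the atoms.** Let $h$ run over the six formal monomials $1,\beta,x,\beta^2,\beta x,x^2$. A *gate* $g$ is a pair $(\mathrm{in}(g),\mathrm{out}(g))$ of monomials. There are three $\beta$-gates, $(1,\beta)$, $(\beta,\beta^2)$ and $(x,\beta x)$, and two $x$-gates, $(1,x)$ and $(x,x^2)$.

Let $E$ be a Euclidean space whose orthonormal basis consists of vectors $e_h,\hat e_h$ for each monomial, vectors $f_{g,1},\dots,f_{g,L}$ for each gate, and one more vector $o$. Take the following atoms in $E$:

1. $f_{g,l}-\sigma e_{\mathrm{in}(g)}$, for all $g$, $l$ and $\sigma\in\{0,\pm1\}$;
2. $e_{\mathrm{out}(g)}-\sum_l2^lf_{g,l}$, for each $\beta$-gate;
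3. $e_{\mathrm{out}(g)}-\sum_lx_{jl}f_{g,l}$, for each $x$-gate and each $j\le J$;
4. $\hat e_h-\pi_he_h$, for each $h$, with constants $\pi_h$ chosen below;
5. $o-e_1-e_{\beta^2}-e_{x^2}$.

Let $E'$ be an orthogonal copy of $E$, with copies of these atoms and the same variables $x_{jl}$. Add two *links* $o-\sigma o'$, $\sigma=\pm1$. Add also $L$ *comparison atoms* $\sum_gf_{g,l}$, where $g$ runs over the four $x$-gates of $E$ and $E'$. Then

$$n_0=\dim(E\oplus E')=10L+26\le n/2,\qquad m_0=31L+4J+22\le m/10.$$

Atoms of type 3 are called *movable*. As $(x_1,\dots,x_q)$ varies near $0$, the normalized configurations form a $q$-dimensional manifold $\mathcal M$. Let $U^*$ be its point with all $x_i=0$, and let $\delta=\operatorname{dist}(U,\mathcal M)$.

**Step 2: normals that evaluate rational functions.** The sums $\sum_l2^l\sigma_l$ with $\sigma_l=\pm1$ and $\sigma_L=1$ are $2^{L-1}$ distinct positive numbers. Choose $\kappa$ of them, $\beta_1,\dots,\beta_\kappa$.

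A *label* is a pair $\omega=(i,\beta)$, where $i=(j,l)$ indexes a variable and $\beta$ is one of the chosen numbers. Define a set $S_\omega$ of atoms in $E$ as follows.

- In each $\beta$-gate, take the atom of type 2 and the $L$ atoms of type 1 whose signs are those defining $\beta$.
- In each $x$-gate, take the $j$-th movable atom. Take also the atoms of type 1 with $\sigma=1$ at position $l$ and $\sigma=0$ at the other positions.
- Take all atoms of types 4 and 5.

On $\mathcal M$, orthogonality to these atoms is a triangular system with one equation for each coordinate other than $e_1$. So the atoms are independent and span a hyperplane of $E$. Its normal $z$ with $\langle z,e_1\rangle=1$ satisfies

$$\langle z,e_h\rangle=h(\beta,x_i),\qquad\langle z,o\rangle=\rho(\beta,x_i),\qquad\text{where }\rho(\beta,x)=1+\beta^2+x^2.$$

The squared coordinates of $z$ along the $e_h$ and $f_{g,l}$ sum to $\sum_hk_hh^2$, where the integers $k_h\le L+2$ do not depend on $\omega$. Also $\rho^2=\sum_hk_h'h^2$ with $k'_h\in\{1,2\}$. Choose $\pi_h^2=(L+2)k_h'-k_h$. Then $\|z\|^2=(L+3)\rho^2$, so the unit normal $w_\omega=z/\|z\|$ satisfies

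$$\sqrt{L+3}\,\big(\langle w_\omega,o\rangle,\langle w_\omega,e_1\rangle,\langle w_\omega,e_x\rangle\big)=\Big(1,\ \frac1{\rho(\beta,x_i)},\ \frac{x_i}{\rho(\beta,x_i)}\Big).\tag{5}$$

With $x_{q+1}=0$, define

$$\varphi_i=\frac{x_{i+1}}{\rho(\beta_1,x_{i+1})}-\frac{x_i^{2\kappa-2}}{\prod_{t=1}^\kappa\rho(\beta_t,x_i)}\qquad(1\le i\le q).$$

By partial fractions in $x_i^2$, the second term is a linear combination of the functions $1/\rho(\beta_t,x_i)$. Hence (5) gives constant vectors $v_{i\omega}\in E$ such that

$$\varphi_i=\sum_\omega\langle v_{i\omega},w_\omega\rangle\quad\text{on }\mathcal M,\tag{6}$$

with at most $\kappa+1$ labels in each sum.

**Step 3: products.** For arbitrary $U$ near $U^*$, let $w_\omega\in E$ be the unit normal to the $E$-components of the atoms in $S_\omega$, with $\langle w_\omega,o\rangle>0$. Define $S'_\omega$ and $w'_\omega$ likewise in $E'$.

Fix labels $\omega,\omega'$ and vectors $v\in E$, $v'\in E'$. Let $S(\sigma)$ consist of $S_\omega$, $S'_{\omega'}$ and the link with sign $\sigma$. By (5), these atoms are independent. We claim that

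$$\Psi(U):=\sum_{\sigma=\pm1}\sigma\,v^\top P_{S(\sigma)}(U)\,v'=\langle v,w_\omega\rangle\langle v',w'_{\omega'}\rangle+O(\delta^2).\tag{7}$$

It suffices to show that $\Psi$ and the product have the same value and the same differential at each point of $\mathcal M$. We check two kinds of variations, which together span all the relevant ones.

First, keep the atoms of $S_\omega$ in $E$ and those of $S'_{\omega'}$ in $E'$, and move the links arbitrarily. The unit normal to $S(\sigma)$ has the form $\cos\theta_\sigma\,w_\omega+\sigma\sin\theta_\sigma\,w'_{\omega'}$. Therefore

$$\Psi=\tfrac12(\sin2\theta_++\sin2\theta_-)\,\langle v,w_\omega\rangle\langle v',w'_{\omega'}\rangle.$$

On $\mathcal M$ we have $\langle w_\omega,o\rangle=\langle w'_{\omega'},o'\rangle$ by (5), so $\theta_\pm=\pi/4$. There the prefactor equals $1$ and has zero differential.

Second, start on $\mathcal M$ and fix the links. Add vectors of $E'$ to the atoms of $S_\omega$, and vectors of $E$ to the atoms of $S'_{\omega'}$. This leaves $w_\omega$ and $w'_{\omega'}$ unchanged. Up to signs of atoms, the reflection $\Phi=I_E\oplus(-I_{E'})$ negates the added vectors and exchanges the two links. Since $v^\top\Phi P\Phi v'=-v^\top Pv'$, the function $\Psi$ is even in the added vectors. Its derivative in these directions therefore vanishes. This proves (7).

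Let $F_i$ be the sum of the functions $\Psi$ over all pairs of labels in (6), with $v=v_{i\omega}$ and with $v'$ the copy of $v_{i\omega'}$. Evaluate $\varphi_i$ at the point of $\mathcal M$ nearest to $U$. Then (6) and (7) give

$$F_i=(\varphi_i+O(\delta))(\varphi_i+O(\delta))+O(\delta^2)=\varphi_i^2+O(|\varphi_i|\delta+\delta^2).\tag{8}$$

**Step 4: penalizing the distance to $\mathcal M$.** Let $F_0$ be the sum of $\|P_Sv\|^2$ over the following pairs $(S,v)$:

- $S$ is a single non-movable atom, and $v$ is its prescribed value;
- $S$ is a movable atom of gate $g$ together with the $L$ atoms of type 1 of that gate with $\sigma=0$, and $v=e_{\mathrm{out}(g)}$;
- $S$ consists of the four movable atoms with index $j$ and all comparison atoms, and $v=\sum_ge_{\mathrm{out}(g)}$, summed over the four $x$-gates.

Each $U_S^*$ has independent columns, and each $P_Sv$ vanishes on $\mathcal M$. If $v=U_S^*c$, the derivative of $P_Sv$ at $U^*$ in a tangent direction $\dot U$ is $-P_S\dot U_Sc$.

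Suppose all these derivatives vanish. By the first group of pairs, only movable atoms move. By the second, their velocities have the form $\sum_lt_{gjl}f_{g,l}$. By the third, $t_{gjl}$ does not depend on $g$. Thus $\dot U$ is tangent to $\mathcal M$, and it follows that $F_0\asymp\delta^2$ near $U^*$.

**Step 5: the valley.** Put $F=KF_0+\sum_{i=1}^qF_i$, which has the form (4). For large $K$, (8) gives

$$F\asymp\delta^2+\sum_{i=1}^q\varphi_i^2.$$

The functions $(x_1,\varphi_1,\dots,\varphi_{q-1})$ are local coordinates on $\mathcal M$, since their Jacobian is triangular and invertible. On the curve $\varphi_1=\dots=\varphi_{q-1}=0$ we have $|x_{i+1}|\asymp|x_i|^{2\kappa-2}$ for $i<q$, and so $|\varphi_q|\asymp|x_1|^N$. Leaving this curve with $x_1$ fixed changes $\varphi_q$ by $O(\sum_{i<q}|\varphi_i|)$. Hence

$$F\asymp x_1^{2N}+\sum_{i<q}\varphi_i^2+\delta^2.$$

In tubular coordinates around $\mathcal M$, this is a valley of order $N$. Finally,

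$$|\mathcal S|+1\le m_0+J+2q(\kappa+1)^2+1\le\kappa^2mn/4\le p/n.\qquad∎$$

### 4.2 The Training Signals

**Proposition 2.** *There are $Y\in\mathbb R^{n\times p}$ and $Z^*=(C^*,D^*)$, with unit atoms, such that:*

*(i) every nonzero entry of $C^*$ has modulus greater than $\sqrt{2\lambda}$, and every column of $Y-D^*C^*$ has norm less than $\sqrt{2\lambda}$;*

*(ii) $Q$ has a valley of order $N$ at $Z^*$ on the manifold $\mathcal N^*$ of pairs with unit atoms and $\operatorname{supp}C=\operatorname{supp}C^*$.*

*Proof.* Take the objects of Lemma 1. Write $\mathbb R^n=\mathbb R^{n_0}\times\mathbb R^{n_1}$, where $n_1\ge n/2$, and let $e_l$ now denote the standard basis of $\mathbb R^{n_1}$. A small $\varepsilon>0$ is fixed last.

**The dictionary.** Since $n_1(\lfloor m/n\rfloor-3)\ge m/10\ge m_0$, there is a map $\iota:\{1,\dots,m_0\}\to\{1,\dots,n_1\}$ that takes each value at most $\lfloor m/n\rfloor-3$ times. The dictionary $D^*$ contains:

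- $n_1$ *anchors* $(0,e_l)$;
- $m_0$ *working atoms* $(\varepsilon u_j^*,e_{\iota(j)})/\sqrt{1+\varepsilon^2}$;
- $n$ *balancing atoms*, which form a basis of pairwise non-orthogonal unit vectors with $\sum dd^\top\preceq\frac32I$. A small perturbation of an orthonormal basis will do.

The sum of $dd^\top$ over all these atoms is at most $(m/n-\frac12+O(\varepsilon))I$. Subtracting it from $\frac mnI$ leaves a positive definite matrix. The trace of that matrix is the number of atoms still to be chosen, which is at least $n$. By the Schur–Horn theorem [15], a positive definite $n\times n$ matrix with integer trace $t\ge n$ is a sum of $t$ rank-one orthogonal projectors. So the remaining atoms can be chosen to give $D^*D^{*\top}=\frac mnI$.

For unit atoms, $\|D^\top D-I\|^2$ differs by a constant from $\|DD^\top-\frac mnI\|^2$. As a function of the balancing atoms, $DD^\top-\frac mnI$ is a submersion at $D^*$ into the traceless symmetric matrices (cf. [12]). Indeed, a traceless symmetric matrix orthogonal to the range of the differential has every balancing atom as an eigenvector. These atoms are pairwise non-orthogonal and span $\mathbb R^n$, so the matrix is scalar and hence zero.

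**The signals.** Adding a multiple of $I$ to $A_S$ changes $F$ by a constant near $U^*$, so we may assume $A_S\succ0$. Write $A_S=\sum_{i=1}^{n_0}z_{S,i}z_{S,i}^\top$, using the columns of $A_S^{1/2}O$ for an orthogonal matrix $O$. The matrix $(U_S^*)^+A_S^{1/2}$ has no zero row. Hence, for generic $O$, the least-squares coefficient vectors $(U_S^*)^+z_{S,i}$ have no zero entry. After multiplying $F$ by a large constant, all their entries exceed $\sqrt{2\lambda}$ in modulus.

Let $\mathbf 1$ be the all-ones vector and let $\Lambda>0$. The columns of $Y$, with their prescribed supports, are:

- $(\pm\varepsilon z_{S,i},\Lambda\mathbf 1)$, with both signs, supported on the working atoms in $S$ and on all anchors;
- $(0,\Lambda e_l)$, supported on anchor $l$;
- zero columns, with empty support, as many as are needed to reach $p$.

The first two groups contain $2n_0|\mathcal S|+n_1\le p$ columns.

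The atoms in each prescribed support are independent. For $D$ near $D^*$, let $C(D)$ be the least-squares code on these supports, and put $C^*=C(D^*)$. Consider a signal of the first group, and let $t=(U_S^*)^+z_{S,i}$. Its coefficients are $\pm\sqrt{1+\varepsilon^2}\,t_j$ on the working atoms and $\Lambda\mp\sum_{j\in S,\,\iota(j)=l}t_j$ on anchor $l$. Its residual is $(\pm\varepsilon P_Sz_{S,i},0)$. The other signals have zero residual. Thus (i) holds if $\Lambda$ is large and $\varepsilon$ is small.

**The objective.** For $D$ near $D^*$, the anchors span a graph $\{(Wy,y):y\in\mathbb R^{n_1}\}$. If $\delta_0$ is the norm of their displacement, then $\|W\|\lesssim\delta_0$. For a working atom $(d_j',d_j'')$, let $u_j$ be the normalization of $d_j'-Wd_j''$. This defines a smooth map $U(D)$ with $U(D^*)=U^*$.

The orthogonal complement of the anchors and the working atoms in $S$ is $\{(v,-W^\top v):v\perp U_S\}$. Let the columns of $V$ be an orthonormal basis of $U_S^\perp$. The squared residual of a signal $(y',y'')$ on this support is then

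$$(y'-Wy'')^\top\Pi_S\,(y'-Wy''),\qquad\Pi_S=V(I+V^\top WW^\top V)^{-1}V^\top.$$

Moreover $0\preceq P_S(U)-\Pi_S\preceq\|W\|^2I$. When we sum over the two signs, the cross terms cancel. So the first group of signals contributes to $Q(C(D),D)$ the amount

$$\varepsilon^2F(U)+O(\varepsilon^2\delta_0^2)+\big(\text{a nonnegative term of size }O(\delta_0^2)\big).$$

The second group contributes $\asymp\delta_0^2$. The constants in these estimates do not depend on $\varepsilon$. For small fixed $\varepsilon$, we obtain, near $Z^*$ on $\mathcal N^*$,

$$Q(Z)-Q(Z^*)\asymp\delta_0^2+\big(F(U)-F(U^*)\big)+\alpha\|DD^\top-\tfrac mnI\|^2+\|C-C(D)\|^2.\tag{9}$$

Consider the map that sends $Z$ to its anchors, $U(D)$, $DD^\top-\frac mnI$ and $C-C(D)$. Its differential with respect to the anchors, the working atoms, the balancing atoms and $C$ is block triangular, with surjective diagonal blocks. So the map is a submersion at $Z^*$ and can be completed to a coordinate system. Now (ii) follows from (9) and Lemma 1. ∎

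## 5 Summary and Conclusions

We have strengthened the convergence theorem of [6] to an explicit rate that holds for all data and does not degenerate as the number of signals grows. The logarithm of the exponent has the optimal order when $n\ge400$, $m\ge4n$, $p\ge(mn)^2$, and either $m=O(n)$ or $\log p=O(n)$. We do not claim optimality outside this range.

The slow instances use specially constructed signals, so they do not predict behavior on typical data. They do show that random initialization, local minimality of the limit and the coherence penalty together cannot guarantee an exponent that is independent of the dimensions.

## Appendix A

We prove Theorem 1 through three lemmas. The first is a bihomogeneous form of the refined Bézout inequality (cf. [14, §12.3]).

**Lemma 2.** *A polynomial $G(x,c)$ on $\mathbb C^r\times\mathbb C^s$, of degree at most $8$ in $x$ and at most $2$ in $c$, has at most $16^r\binom{r+s}r$ critical values.*

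*Proof.* Since $G$ is constant on each irreducible component of its critical set, it suffices to count components. Put $d=r+s$. On $\mathbb P^r\times\mathbb P^s$, homogenize the $r$ derivatives in $x$ to bidegree $(8,2)$ and the $s$ derivatives in $c$ to bidegree $(8,1)$. Let $\mathcal L_1,\dots,\mathcal L_d$ be the corresponding ample classes, in this order. Give an irreducible variety $V$ of dimension $k$ the weight $V\cdot\mathcal L_{d-k+1}\cdots\mathcal L_d$, which is a positive integer.

Start from the whole space and impose the equations in order. After $i$ equations, we keep a finite family of irreducible varieties of dimension at least $d-i$ whose union is the solution set. A member $V$ on which equation $i+1$ vanishes is retained. Any other member is replaced by the components of its intersection with the new hypersurface, or is discarded if it is a point.

If $V$ has dimension $k\ge1$, the new components have total weight at most $V\cdot\mathcal L_{i+1}\cdot\mathcal L_{d-k+2}\cdots\mathcal L_d$. As $d-k+1\le i+1$, the class $\mathcal L_{d-k+1}-\mathcal L_{i+1}$ is $(0,0)$ or $(0,1)$, and so it is nef. Thus the total weight never increases. The number of components is therefore at most

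$$\mathcal L_1\cdots\mathcal L_d=8^r\sum_j2^j\binom rj\binom sj\le16^r\binom{r+s}r.\qquad∎$$

**Lemma 3.** *Let $f(u,c)$ be a real polynomial on $\mathbb R^q\times\mathbb R^s$, of degree at most $4$ in $u$ and at most $2$ in $c$. Put $r=2q+1$ and $B=16^r\binom{r+s}r$. Near any point $\bar z$,*

$$|f(z)-f(\bar z)|^{2-1/(B+1)}\lesssim\|\nabla f(z)\|^2.$$

*Proof.* We may assume $\bar z=0$, $f(0)=0$ and $\nabla f(0)=0$. The classical Łojasiewicz inequality gives $R>0$ and $\theta\in(1,2)$ such that $|f|^\theta\lesssim\|\nabla f\|^2$ for $\|z\|\le R$. For $t>0$, put

$$\psi(t)=\min_{\|z\|\le R}\big(\|\nabla f(z)\|^2-tf(z)\big).$$

By Young's inequality, $0\le-\psi(t)\lesssim t^{\theta/(\theta-1)}$, and $\theta/(\theta-1)>2$. The function $\psi$ is semi-algebraic. So either it vanishes for all small $t$, or $\psi(t)\sim-Kt^\beta$ as $t\downarrow0$, with $K>0$ and a rational $\beta>2$. In the second case we bound the denominator of $\beta$.

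Introduce $w\in\mathbb R^q$ and $\chi\in\mathbb R$, and set

$$G_t(u,w,\chi,c)=2\langle w,\nabla_uf\rangle-\|w\|^2+\|\nabla_cf\|^2-tf+\chi^2(\|z\|^2-R^2).$$

Take a minimizer $z$ for $\psi(t)$. Let $w=\nabla_uf(z)$, and let $\chi^2$ be the nonnegative Lagrange multiplier of the ball constraint. Stationarity and complementarity show that this is a critical point of $G_t$, with value $\psi(t)$.

The variable $w$ keeps $G_t$ quadratic in $c$. Its degree in the other $r$ variables is at most $8$. By Lemma 2, the polynomial $G_t$ has at most $B$ complex critical values for each $t\in\mathbb C$.

The set of pairs $(t,\tau)\in\mathbb C^2$ such that $\tau$ is a critical value of $G_t$ is constructible, and its fibers over $t$ have at most $B$ points. Up to finitely many points, it is therefore a curve with a reduced equation $P(t,\tau)=0$. Counting the roots for generic $t$ gives $\deg_\tau P\le B$.

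Since $P(t,\psi(t))=0$ for small $t>0$, two different monomials $t^i\tau^j$ and $t^{i'}\tau^{j'}$ of $P$ must have the same order along $\tau=\psi(t)$. Thus $\beta=(i'-i)/(j-j')$ has denominator at most $B$. Together with $\beta>2$, this gives $\beta\ge2+1/B$.

In both cases there is $K'>0$ such that

$$\|\nabla f(z)\|^2\ge tf(z)-K't^{2+1/B}$$

for $\|z\|\le R$ and all small $t>0$. If $f(z)>0$ is small, choose $t=(f(z)/2K')^{B/(B+1)}$. This gives $\|\nabla f(z)\|^2\gtrsim f(z)^{2-1/(B+1)}$. For negative values, apply the argument to $-f$. ∎

**Lemma 4.** *Let $\bar Z$ be feasible with $\|\bar C\|_0=s$, and let $B$ be given by (3). For all feasible $Z$ near $\bar Z$ with the same support,*

$$|Q(Z)-Q(\bar Z)|^{2-1/(B+1)}\lesssim\Gamma(Z)^2.$$

*Proof.* For such $Z$, every non-free entry of $C$ equals the corresponding entry of $\bar C$. Hence $\mathcal N(Z)$ is one of finitely many manifolds through $\bar Z$. Fix one of them, $\mathcal N$. It suffices to prove the gradient inequality for $Q|_{\mathcal N}$ near $\bar Z$.

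We first reduce the number of coefficient variables. Group the columns of $C$ by their set of free positions, which gives at most $2^m$ groups. For a group $\mathcal J$, let $V_{\mathcal J}\subset\mathbb R^{\mathcal J}$ be the span of the rows of the submatrices $Y_{\mathcal J}$ and $\bar C_{\mathcal J}$. Fix a subspace $V'_{\mathcal J}\supset V_{\mathcal J}$ of dimension $\min\{|\mathcal J|,\dim V_{\mathcal J}+m\}\le n+2m$.

Let $O$ be an orthogonal map of $\mathbb R^{\mathcal J}$ that fixes $V_{\mathcal J}$ pointwise. Then $C_{\mathcal J}\mapsto C_{\mathcal J}O$ is an isometry of $\mathcal N$ that fixes $\bar Z$ and preserves $Q$. Any given $m$ rows can be moved into $V'_{\mathcal J}$ by such a map. So it suffices to consider points of the submanifold $\mathcal N'\subset\mathcal N$ on which all rows of each $C_{\mathcal J}$ lie in $V'_{\mathcal J}$. Restricting $Q$ to $\mathcal N'$ can only decrease the norm of its gradient.

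The manifold $\mathcal N'$ is the product of the spheres and an affine space of dimension at most $\bar s$. Let $c$ be orthonormal coordinates on that affine space, and put

$$f(D,\chi,c)=Q+\sum_{j=1}^m\chi_j(\|d_j\|^2-1).$$

For $Z\in\mathcal N'$, choose $\chi_j=-\frac12\langle d_j,\nabla_{d_j}Q\rangle$, which is continuous in $Z$. Then $f=Q$, and $\|\nabla f\|$ is the norm of the gradient of $Q|_{\mathcal N'}$. Apply Lemma 3 with $u=(D,\chi)$ and $q=m(n+1)$. ∎

**Proof of Theorem 1.** By Proposition 1(i), $\|Z^{k+1}-Z^k\|\to0$. By (iii), the support is eventually constant, and every accumulation point has that same support. From then on, $Q(Z^k)$ decreases to a limit $Q^\infty$, which is the value of $Q$ at all accumulation points.

Put $\Delta_k=Q(Z^k)-Q^\infty$ and $\vartheta=B/(B+1)$. Cover the compact set of accumulation points by finitely many neighborhoods from Lemma 4. For large $k$, Proposition 1 then gives

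$$\Delta_{k+1}^{1+\vartheta}\lesssim\Gamma(Z^{k+1})^2\lesssim\|Z^{k+1}-Z^k\|^2\lesssim\Delta_k-\Delta_{k+1}.\tag{10}$$

If $\Delta_k$ reaches zero, the iterates are constant from then on. Otherwise, consider large $k$, so that $\Delta_k\le1$. If $\Delta_{k+1}\ge\Delta_k/2$, then

$$\Delta_{k+1}^{-\vartheta}-\Delta_k^{-\vartheta}\ge\vartheta(\Delta_k-\Delta_{k+1})\Delta_k^{-1-\vartheta}\gtrsim1.$$

If $\Delta_{k+1}<\Delta_k/2$, the same difference is at least $2^\vartheta-1$. Summing gives $\Delta_k\lesssim k^{-1/\vartheta}=k^{-1-1/B}$. By the Cauchy–Schwarz inequality,

$$\sum_{i=k}^{2k-1}\|Z^{i+1}-Z^i\|\lesssim\sqrt{k\Delta_k}\lesssim k^{-1/(2B)}.\tag{11}$$

Summing (11) over $k,2k,4k,\dots$ shows that the iterates converge to some $Z^\infty$ at the stated rate. For large $k$ we have $H(Z^k)-H(Z^\infty)=\Delta_k\to0$. Proposition 1(ii) and the closedness of the limiting subdifferential give $0\in\partial H(Z^\infty)$. ∎

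## Appendix B

**Proof of Theorem 2.** Take $Y$ and $Z^*$ from Proposition 2, and let $M>\|C^*\|_\infty$. On $\mathcal N^*$, put $\Delta=Q-Q(Z^*)$. Near $Z^*$ we have $\Delta\asymp\xi^{2N}+\|\eta\|^2$, and $\Gamma$ is the norm of the gradient of $\Delta$. Write $\Delta_k$ and $\xi_k$ for the values at $Z^k$.

**Step 1: one sweep near $Z^*$.** At $Z^*$, each residual column is orthogonal to the atoms in its support. By Proposition 2(i), the argument of $T_\tau$ in step (a) has modulus greater than $\sqrt{2\lambda}>\tau$ and less than $M$ on the support. Off the support, its modulus is less than $\sqrt{2\lambda}/(1+\mu_j^k)<\tau$. So at all feasible points near $Z^*$, the row update is continuous in the point and the step size, and it returns the support of $c_j^*$.

For step (b), at $Z^*$ we have

$$\langle d_j,\nabla_{d_j}Q\rangle=2\alpha\sum_{i\ne j}\langle d_i,d_j\rangle^2\le d_j^\top(\nabla^2_{d_j}Q)\,d_j.$$

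The right side is at most the Lipschitz constant in (2), which depends continuously on the point. Hence $\langle d_j,d_j-\nabla_{d_j}Q/\nu_j^k\rangle\ge a/(2b)$ near $Z^*$, and this update is continuous too.

Both updates fix $Z^*$, because $Z^*$ is stationary on $\mathcal N^*$. The conditions (2) are closed and the step sizes are bounded. So a sweep that starts close to $Z^*$ ends in $\mathcal N^*$ and close to $Z^*$, uniformly over admissible step sizes.

**Step 2: nearby runs stay nearby.** Fix a small neighborhood $\mathcal U$ of $Z^*$ in $\mathcal N^*$, and start in it. By Step 1, Lemma 4 applies at $Z^*$ up to and including the first iterate outside $\mathcal U$, if there is one. Up to that time, (10) holds with uniform constants, so $\Delta_k\lesssim\min\{\Delta_0,k^{-1-1/B}\}$. As in (11), the length of the path is at most a constant times

$$\sqrt{\Delta_0}+\sum_{i\ge0}\Big(2^i\min\{\Delta_0,2^{-i(1+1/B)}\}\Big)^{1/2}.$$

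This tends to zero with $\Delta_0$, by dominated convergence. Hence a run that starts close enough to $Z^*$ never leaves $\mathcal U$.

Its limit $Z^\infty$ has $\Delta=0$. So $Z^\infty$ has $\xi=0$ and minimizes $Q$ locally on $\mathcal N^*$. Any nearby feasible point outside $\mathcal N^*$ has a strictly larger support, which costs at least $\lambda$. Therefore $Z^\infty$ is a local minimizer of (1).

**Step 3: an invariant region.** The Hessian of $\Delta$ in $\eta$ is positive definite near $Z^*$. As $\Delta$ is smooth and nonnegative, we also have $\|\nabla\Delta\|\lesssim\sqrt\Delta$ there. In particular, $\|\nabla_\eta\Delta(\xi,0,\zeta)\|\lesssim|\xi|^N$. These facts give $\|\eta\|\lesssim\Gamma+|\xi|^N$, and so $\Delta\lesssim\Gamma^2+\xi^{2N}$. Thus, for a large constant $K_0$,

$$\Delta\ge K_0\xi^{2N}\quad\Longrightarrow\quad\Gamma^2\gtrsim\Delta.\tag{12}$$

Let $\mathcal V=\{Z\in\mathcal U:\Delta<2K_0\xi^{2N}\}$. This set is open in $\mathcal N^*$, and $\xi\ne0$ on it. For large $K_0$, it contains the points $(\xi,0,0)$ with small $\xi\ne0$.

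Consider a run that stays in $\mathcal U$, and suppose $Z^k\in\mathcal V$. Proposition 1(i) gives $\|Z^{k+1}-Z^k\|\lesssim\sqrt{\Delta_k}\lesssim|\xi_k|^N$. So, for a constant $K$,

$$|\xi_{k+1}|\ge|\xi_k|\big(1-K|\xi_k|^{N-1}\big).\tag{13}$$

If $\Delta_{k+1}<K_0\xi_{k+1}^{2N}$, then $Z^{k+1}\in\mathcal V$. Otherwise, (12) and Proposition 1 give $\Delta_k-\Delta_{k+1}\ge\epsilon_0\Delta_{k+1}$ for a constant $\epsilon_0>0$. The constants remain valid when $\mathcal U$ shrinks. For small $\mathcal U$, (13) therefore yields

$$\Delta_{k+1}\le\frac{\Delta_k}{1+\epsilon_0}<\frac{2K_0\xi_k^{2N}}{1+\epsilon_0}\le2K_0\xi_{k+1}^{2N}.$$

In both cases $Z^{k+1}\in\mathcal V$.

**Step 4: the rate.** Choose $\tilde Z\in\mathcal V$ very close to $Z^*$. Every admissible sweep from $\tilde Z$ ends in $\mathcal V$, and within the open neighborhood of $Z^*$ from which runs stay in $\mathcal U$. By the continuity and compactness in Step 1, the same holds for all feasible starting points sufficiently close to $\tilde Z$. These points form the required open set.

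For a run from this set, (13) holds for all $k\ge1$. It implies $|\xi_{k+1}|^{1-N}\le|\xi_k|^{1-N}+K'$ for a constant $K'$, and hence $|\xi_k|\gtrsim k^{-1/(N-1)}$. Since $\xi=0$ at $Z^\infty$,

$$\|Z^k-Z^\infty\|\gtrsim|\xi_k|\gtrsim k^{-1/(N-1)}.\qquad∎$$
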